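# On the Bias of Adaptive Metropolis Algorithms in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Random Walk Metropolis algorithm when its scale is tuned by a projected Robbins-Monro recursion with polynomially decreasing step sizes $\gamma_n$. The target is the $d$-fold product of a smooth, strongly log-concave density. The recursion may be driven by any bounded Lipschitz function of the log acceptance ratio and of the accept/reject decision, provided that its limiting mean field has a single zero, which is stable and nondegenerate. For large $d$, and $n$ beyond a fixed power of $d$, we determine the law of the $n^{\text{th}}$ state up to a total variation error $\mathcal O(d^{\varepsilon}\gamma_n)$, for every $\varepsilon>0$. On a non-normal target, every such algorithm stays at distance at least $c\sqrt d\,\gamma_n$ from the target, unless its limiting acceptance rate is the value $0.234$ of Roberts et al. (1997). At that rate the leading error is only a change of temperature. An explicit rule, which depends on the target through one number, then reduces the distance to $\mathcal O(d^\varepsilon\gamma_n)$.

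Key words: Adaptive Markov chain Monte Carlo, Metropolis algorithm, Optimal scaling, Lower bounds, Robbins-Monro algorithm.

MSC Numbers: 65C05, 65C40, 60J22, 62L20

## 1 Introduction

Adaptive Markov chain Monte Carlo (MCMC) algorithms tune their transition kernels using their own output (Haario et al. (2001)). Each kernel preserves the target $\pi$. But the choice of kernel is correlated with the current state, and this perturbs the law $\mathcal L(X_n)$ of the process. This paper asks how small the perturbation can be made in high dimension.

Atchadé and Rosenthal (2005) tune the scale of the Random Walk Metropolis (RWM) algorithm towards the acceptance rate $0.234$, using step sizes $\gamma_n$ of order $n^{-\lambda}$. They prove that $\|\mathcal L(X_n)-\pi\|_{TV}=\mathcal O(n^{-\lambda}\log^2n)$, and they suggest that adaptation really does slow convergence. Andrieu and Moulines (2006, Proposition 4) improve the bound to $\mathcal O(\gamma_n)$; see also Andrieu and Atchadé (2007). These are upper bounds in a fixed dimension. They do not tell us how the error grows with the dimension, or whether another update rule would do better.

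We answer both questions for products of a smooth, strongly log-concave density. We write the scale as $\ell/\sqrt d$ and apply the steps $\gamma_n$ to $\ell$. We allow any bounded Lipschitz update, based on the log acceptance ratio and the decision, that satisfies a stability condition. For large $d$ and $n\ge d^K$, with $K$ a constant, Theorem 3.1 gives $\mathcal L(X_n)$ up to an error $\mathcal O(d^\varepsilon\gamma_n)$. Theorem 3.2 deduces that, on a non-normal target,

$$\|\mathcal L(X_n)-\pi\|_{TV}\ge c\sqrt d\,\gamma_n$$

for every such rule whose limiting acceptance rate differs from $0.234$. Theorem 4.1 shows that the exception is real: at $0.234$, a suitable target-dependent rule has error $\mathcal O(d^\varepsilon\gamma_n)$. So, in this setting, the rate that maximizes the speed of the RWM algorithm is also the only one at which the scale can be learned with an almost dimension-free bias. For the original algorithm of Atchadé and Rosenthal on their standard normal example, the error has exact order $\sqrt d\,\gamma_n$.

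Lower bounds for adaptive MCMC have appeared in other settings. Those of Brown and Rosenthal (2024) come from the tails of the target. They hold for nonadaptive chains too, so they cannot detect a polynomial error when the kernels are geometrically ergodic. Atchadé and Wang (2015) give convergence rates, with an example showing sharpness, for a sampler that resamples from an auxiliary chain. First-order expansions of the bias of the *parameter* are known in stochastic approximation (e.g. Allmeier and Gast (2024)).

We isolate the first-order term by a telescoping argument of the kind used by Andrieu and Moulines (2006). Most of the work lies in evaluating this term, which is the derivative in $\ell$ of the solution of a Poisson equation. The diffusion limits of Roberts et al. (1997) and Jourdain et al. (2014, 2015) do not control such a derivative. We combine a quantitative linearization of the mean-field generator of Jourdain et al. with the spectral gap bound of Andrieu et al. (2024) and two dimension-free estimates on the dependence of the kernel on $\ell$.

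Throughout, $\xi$ is a standard normal variable, with density $\varphi$ and distribution function $\Phi$, and $\|\nu\|_{TV}=\frac12\sup_{|f|\le1}|\nu(f)|$. Section 2 gives a small example. Section 3 states and proves the expansion and the lower bound. Section 4 applies them to acceptance rate tuning, and Section 5 evaluates the constants for the normal target.

## 2 A Simple Example

Let $\pi$ be uniform on $\{-1,1\}$. Let $P_\ell$ draw a new point from $\pi$ with probability $s(\ell)\in(0,1)$ and stay in place otherwise, where $s$ is smooth. Take $X_0\sim\pi$, make the single adaptation $\ell=\ell_0+\gamma X_0$, and then run $P_\ell$. Since $E(X_j\mid X_0)=(1-s(\ell))^jX_0$, the total bias caused by this adaptation is

$$\sum_{j\ge0}E(X_j)=\frac12\left(\frac1{s(\ell_0+\gamma)}-\frac1{s(\ell_0-\gamma)}\right)=-\gamma\frac{s'(\ell_0)}{s(\ell_0)^2}+\mathcal O(\gamma^3).$$

The first-order term vanishes when $\ell_0$ maximizes the speed $s$.

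For the RWM algorithm we shall find two terms of this form, with two different speeds. One can be cancelled by the choice of update rule. The coefficient of the other is the restoring force of the recursion, which is positive for every rule in our class. On a non-normal target, that term vanishes only at the maximum of its speed.

## 3 General Results

### 3.1 The algorithm and the theorems

Let $\mu(dx)=e^{-v(x)}dx$ be a probability measure on $\mathbb R$. The target density on $\mathbb R^d$ is $\pi=e^{-U}$, where $U(x)=\sum_{i=1}^dv(x_i)$.

**Assumption A1:** *The function $v$ is infinitely differentiable, $\inf v''>0$, and each derivative of $v$ of order at least two is bounded. Moreover $\mu(v'')=1$.*

The last condition only fixes the unit of length. Integration by parts gives $\mu(v'^2)=1$.

Put $\alpha(z)=\min(1,e^{-z})$. Let $q_\ell$ be the density of $N(0,\ell^2I_d/d)$, and let $P_\ell$ be the RWM kernel with increment density $q_\ell$. Fix a compact interval $\Delta\subset(0,\infty)$ and let $p$ be the projection onto it. Fix a *rule* $H:\mathbb R\times\{0,1\}\to\mathbb R$.

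**Algorithm 3.1.**

1. Choose $X_0=x_0\in\mathbb R^d$ and $\ell_0\in\Delta$.
2. Given $(X_n,\ell_n)$:
   - **2.1** Draw $Y_{n+1}\sim N(X_n,\ell_n^2I_d/d)$ and put $D_{n+1}=U(Y_{n+1})-U(X_n)$.
   - **2.2** With probability $\alpha(D_{n+1})$, put $J_{n+1}=1$ and $X_{n+1}=Y_{n+1}$. Otherwise put $J_{n+1}=0$ and $X_{n+1}=X_n$.
   - **2.3** Put $\ell_{n+1}=p\big(\ell_n+\gamma_nH(D_{n+1},J_{n+1})\big)$.

The rule $H(z,j)=\alpha(z)-\bar\tau$ gives Algorithm 4.1 of Atchadé and Rosenthal (2005), with scale $\sigma_n=\ell_n/\sqrt d$ and step sizes $\gamma_n/\sqrt d$.

Define $\tilde H(z)=(1-\alpha(z))H(z,0)+\alpha(z)H(-z,1)$, and

$$\eta(\ell)=E\,\tilde H\big(\tfrac{\ell^2}2+\ell\xi\big),\qquad \rho(\ell)=-\tfrac\ell2\eta'(\ell),\qquad \kappa(\ell)=\tfrac12E\Big[(\xi^2-1)\tilde H\big(\tfrac{\ell^2}2+\ell\xi\big)\Big].\tag{3.1}$$

Lemma 3.3 will show that $\eta$ is the limit, as $d\to\infty$, of the stationary mean of $H$.

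**Assumption A2:**

**A2.1** *The functions $H(\cdot,0)$ and $H(\cdot,1)$ are bounded and Lipschitz.*

**A2.2** *There is an interior point $\ell_*$ of $\Delta$ such that $\eta'(\ell_*)<0$, and $(\ell-\ell_*)\eta(\ell)<0$ for all other $\ell\in\Delta$.*

**A2.3** *$\gamma_n=\gamma_0(n+1)^{-\lambda}$, with $\gamma_0>0$ and $0<\lambda\le1$.*

None of $v,H,\Delta,\gamma_0,\lambda$ depends on $d$. The *limiting acceptance rate* of the rule is $2\Phi(-\ell_*/2)$.

With $a=\ell/2$, define the two speeds

$$s_1(\ell)=\ell^2\Phi(-a),\qquad s_2(\ell)=\ell^2E\big[(\xi-a)_+^2\big]=\ell^2\big[(1+a^2)\Phi(-a)-a\varphi(a)\big].\tag{3.2}$$

Each is $\ell^2$ times a convolution of log-concave functions, and tends to zero at $0$ and at $\infty$. So each has exactly one critical point. These points are $\hat\ell_1\approx2.38$ and $\hat\ell_2\approx1.85$. By the acceptance rate $0.234$ we always mean the exact value $\hat\tau=2\Phi(-\hat\ell_1/2)$. The function $2s_1$ is the speed found by Roberts et al. (1997), and $2s_2$ appears in equation (20) of Jourdain et al. (2014).

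Let $\mathcal Ag=g''-v'g'$. Define $w$ by $\mu(w)=0$ and

$$w'(x)=e^{v(x)}\int_x^\infty(v''-1)e^{-v}=-e^{v(x)}\int_{-\infty}^x(v''-1)e^{-v},$$

so that $\mathcal Aw=1-v''$. By convexity of $v$, the product $v'w'$ is bounded. The equation then shows that $w''$ is bounded and that all derivatives of $w$ grow at most polynomially. Put

$$\theta=\operatorname{Cov}_\mu(v,v''),\qquad g_2=v-\mu(v),\qquad g_1=w-\theta g_2.$$

Integration by parts gives $\mu(w'')=\mu(w'v')=-\mu(v\mathcal Aw)=\theta$. Hence

$$\mu(g_1'')=0,\qquad\mu(g_2'')=1,\qquad v''-1=-\mathcal Ag_1-\theta\mathcal Ag_2.\tag{3.3}$$

Finally, let $c_1=\rho$, $c_2=\rho\theta-\kappa$, and

$$B_\ell=\sum_{j=1}^2c_j(\ell)\frac{s_j'(\ell)}{s_j(\ell)^2}\,g_j,\qquad B=B_{\ell_*}.\tag{3.4}$$

**Theorem 3.1.** *Assume (A1) and (A2). There are constants $K$ and $d_0$, and for each $\varepsilon>0$ a constant $C_\varepsilon$, such that whenever*

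$$d\ge d_0,\qquad n\ge d^K,\qquad|x_0|\le d,\qquad\ell_0\in\Delta,\tag{3.5}$$

*every measurable $f$ with $|f|\le1$ satisfies*

$$\left|Ef(X_n)-\int f(x)\Big(1+\gamma_n\sum_{i=1}^dB(x_i)\Big)\pi(x)\,dx\right|\le C_\varepsilon d^\varepsilon\gamma_n.\tag{3.6}$$

Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and put $\omega=\min_{r\in\mathbb R}\|g_1-rg_2\|_\mu$.

**Theorem 3.2.** *Assume (A1) and (A2).*

(i) *As $d\to\infty$, uniformly in the range (3.5),*

$$\|\mathcal L(X_n)-\pi\|_{TV}=\big(\varphi(0)\|B\|_\mu+o(1)\big)\sqrt d\,\gamma_n.\tag{3.7}$$

(ii) *We have*

$$\|B\|_\mu\ge\omega\,\rho(\ell_*)\,\frac{|s_1'(\ell_*)|}{s_1(\ell_*)^2}.\tag{3.8}$$

*The right side is strictly positive unless $\mu$ is normal or the limiting acceptance rate is $\hat\tau$.*

(iii) *In either exceptional case, let $\chi=-c_2(\ell_*)s_2'(\ell_*)/s_2(\ell_*)^2$, and let $\pi_n$ be the density proportional to $\pi^{1+\chi\gamma_n}$. Then $\|\mathcal L(X_n)-\pi_n\|_{TV}\le C_\varepsilon d^\varepsilon\gamma_n$ in the range (3.5).*

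**Remark 3.1.**

1. The factor $\rho(\ell_*)$ in (3.8) is the restoring force of the recursion. It has to appear, because multiplying $H$ by a constant is the same as multiplying $\gamma_n$ by that constant. The bound depends on the rule only through $\ell_*$ and $\rho(\ell_*)$.

2. The error is caused by adaptation. From the same starting points, a chain with a fixed scale in $\Delta$ is within $e^{Cd^2-cn/d}$ of $\pi$, by (3.19) below.

3. The factor $\sqrt d$ concerns the joint law. By (3.6), a marginal of fixed dimension has error $\mathcal O(d^\varepsilon\gamma_n)$ under every rule satisfying (A2).

4. We have not optimized $K$, and we do not know whether $d^\varepsilon$ can be replaced by a constant.

We turn to the proofs. From now on $d$ is sufficiently large. Constants $c,C>0$ may depend on $v,H,\Delta,\gamma_0,\lambda$, but not on $d,n,x_0,\ell_0$.

### 3.2 Estimates for fixed kernels

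All estimates here are uniform for scales in $[\min\Delta,2\max\Delta]$. We write $\|\cdot\|_r$ for the norm of $L^r(\pi)$ and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\pi)$. Let $\Pi f=\pi(f)$, $M=\sup v''$ and $Z\sim N(0,I_d)$. Put

$$D=U(x+\ell Z/\sqrt d)-U(x),\qquad A_\ell(x)=E\,\alpha(D),\qquad h_\ell(x)=E\,\tilde H(D).$$

Consider one RWM step of scale $\ell$ from $X\sim\pi$, with proposal $Y$, decision $J$ and new state $X'$. Exchanging $X$ and $Y$ on the event of acceptance, by detailed balance, gives

$$E\big[H(U(Y)-U(X),J)f(X')\big]=\langle h_\ell,f\rangle.\tag{3.9}$$

The Dirichlet form of $P_\ell$ is

$$\mathcal E_\ell(f)=\langle f,(I-P_\ell)f\rangle=\tfrac12\iint(f(x)-f(y))^2\min(\pi(x),\pi(y))\,q_\ell(y-x)\,dx\,dy.$$

Differentiating the normal density gives

$$\int|\partial_\ell^kq_\ell|\le C_kd^k.\tag{3.10}$$

Hence $P_\ell$ is smooth in $\ell$, as an operator on bounded functions and on $L^2(\pi)$, and its $k^{\text{th}}$ derivative has norm at most $C_kd^k$ on both spaces.

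Write $P_\ell f=Q_\ell f+(1-A_\ell)f$, where $Q_\ell$ accounts for accepted moves. Since $\min(\pi(x),\pi(y))=\int_0^\infty\mathbf 1_{\pi(x)>u}\mathbf 1_{\pi(y)>u}\,du$,

$$\langle f_1,Q_\ell f_2\rangle=\int_0^\infty\!\!\int(f_1\mathbf 1_{\pi>u})(x)\,\big(q_\ell*(f_2\mathbf 1_{\pi>u})\big)(x)\,dx\,du.\tag{3.11}$$

In particular $P_\ell$ is positive semidefinite, as is well known (Baxendale (2005)).

We use Theorem 1 of Andrieu et al. (2024). It states that if $m_0I_d\le\nabla^2U\le MI_d$ with $m_0>0$, then the RWM kernel with increments $N(0,\sigma^2I_d)$ has spectral gap at least $c_0m_0\sigma^2e^{-2Md\sigma^2}$, where $c_0>0$ is universal. Thus

$$\|P_\ell^j-\Pi\|_{2\to2}\le e^{-cj/d}.\tag{3.12}$$

Riesz-Thorin interpolation with $L^\infty$ gives $\|P_\ell^j-\Pi\|_{4\to4}\le2e^{-cj/(2d)}$. So the operator $R_\ell=\sum_{j\ge0}(P_\ell^j-\Pi)$ satisfies

$$R_\ell(I-P_\ell)=I-\Pi,\qquad\|R_\ell\|_{2\to2}+\|R_\ell\|_{4\to4}\le Cd.\tag{3.13}$$

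The first-order bias will turn out to be

$$b_\ell=R_\ell(\partial_\ell P_\ell)R_\ell h_\ell.$$

We evaluate it using three lemmas. The first is a path comparison in the spirit of Diaconis and Saloff-Coste (1993).

**Lemma 3.1.** *If $\ell\le t\le2\ell$, then $\mathcal E_t\le C\mathcal E_\ell$. Consequently $\|R_\ell(I-P_t)R_\ell\|_{2\to2}\le Cd$.*

*Proof.* Let $\zeta$ be a centred isotropic normal vector with $E|\zeta|^2\le\ell^2$. Its length and direction are independent. So, for any $x$, the events $\nabla U(x)\cdot\zeta\le0$ and $|\zeta|^2\le2\ell^2$ occur together with probability at least $1/4$. This gives

$$\Pr\big(U(x+\zeta)\le U(x)+M\ell^2\big)\ge1/4.\tag{3.14}$$

Take $\zeta$ with covariance $(\ell^2-t^2/4)I_d/d$, and put $z=(x+y)/2+\zeta$. By convexity and (3.14), we have $\pi(z)\ge e^{-M\ell^2}\min(\pi(x),\pi(y))$ with probability at least $1/4$. Hence $F(x,y)=(f(x)-f(y))^2\min(\pi(x),\pi(y))$ satisfies

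$$F(x,y)\le8e^{M\ell^2}E\big[F(x,z)+F(z,y)\big].$$

Integrate against $q_t(y-x)\,dx\,dy$. Both $z-x$ and $z-y$ then have density $q_\ell$, so $\mathcal E_t\le16e^{M\ell^2}\mathcal E_\ell$.

Applying this to $R_\ell f$ gives $0\le R_\ell(I-P_t)R_\ell\le CR_\ell$ as self-adjoint operators. Now use (3.13). □

For a function $g$ on $\mathbb R$, write $\bar g=d^{-1}\sum_ig(x_i)$. Let $\Gamma=\{x:1/2\le\overline{v'^2}\le2\}$. Moment bounds for sums of independent variables give $\pi(\Gamma^c)\le C_kd^{-k}$ for every $k$.

**Lemma 3.2.** *For each $k\ge1$, $\|(\partial_\ell^kP_\ell)f\|_2\le C_k\|f\|_4$.*

*Proof.* Convolution with $\partial_\ell^kq_\ell$ has Fourier multiplier $\partial_\ell^k\exp(-\ell^2|y|^2/(2d))$, which is bounded by $C_k$ uniformly in $y$ and $d$. Apply Plancherel's theorem in (3.11), and then the Cauchy-Schwarz inequality in $u$. This gives $\|\partial_\ell^kQ_\ell\|_{2\to2}\le C_k$.

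It remains to prove $\|\partial_\ell^kA_\ell\|_4\le C_k$. The contribution of $\Gamma^c$ is bounded, by (3.10). So fix $x\in\Gamma$. Let $\vartheta$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Then

$$A_\ell(x)=E\big[\alpha(D)\vartheta(|Z|^2/d)\big]+\int\alpha\big(U(x+z)-U(x)\big)\big(1-\vartheta(|z|^2/\ell^2)\big)q_\ell(z)\,dz.$$

The $k^{\text{th}}$ derivative of the integral is bounded by $C_kE[|Z|^{2k};|Z|^2\ge2d]$, which is bounded in $d$.

For the first term, let $e=\nabla U(x)/|\nabla U(x)|$ and $\xi=e\cdot Z$. Let $\partial_\xi$ denote differentiation in $Z$ along $e$, and put $y=x+\ell Z/\sqrt d$. On $\{|Z|^2\le3d\}$ we have $|\nabla U(y)-\nabla U(x)|\le C$, so

$$\partial_\xi D=\ell d^{-1/2}e\cdot\nabla U(y)\ge c.$$

The only nonzero derivatives of $y$ in $(\ell,\xi)$ are $Z/\sqrt d$, $\ell e/\sqrt d$ and $e/\sqrt d$. They have bounded length, and their inner products with $\nabla U(y)$ are bounded by $C(1+|\xi|)$. For $j\ge2$, the diagonal tensor $\nabla^jU$ is bounded as a multilinear form, uniformly in $d$. Thus every derivative of $D$ of positive order in $(\ell,\xi)$ is bounded by a constant times $1+|\xi|$. It follows that $\psi=\partial_\ell D/\partial_\xi D$ and its derivatives in $(\ell,\xi)$ are bounded by polynomials in $|\xi|$ that do not depend on $d$.

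We have $\partial_\ell[\alpha(D)]=\psi\,\partial_\xi[\alpha(D)]$ almost everywhere on this set. For smooth $F(\ell,Z)$ supported in it, Gaussian integration by parts gives

$$\partial_\ell E[\alpha(D)F]=E\Big[\alpha(D)\big(\partial_\ell F+\xi\psi F-\partial_\xi(\psi F)\big)\Big].$$

Apply this $k$ times, starting from $F=\vartheta(|Z|^2/d)$. The final integrand is bounded by a fixed polynomial in $|\xi|$, which proves the lemma. □

For $j=1,2$, put $G_j(x)=\sum_ig_j(x_i)$ and $L_j=\overline{\mathcal Ag_j}$. These functions have mean zero under $\pi$.

**Lemma 3.3.** *We have*

$$\|(P_\ell-I)G_j-s_j(\ell)L_j\|_2\le C/d,\qquad j=1,2,\tag{3.15}$$

$$\|h_\ell-\eta(\ell)-c_1(\ell)L_1-c_2(\ell)L_2\|_2\le C/d.\tag{3.16}$$

*Proof.* Let $x\sim\pi$ be independent of $Z$. In this proof, $O(r)$ denotes a random variable whose $L^k$ norm is at most $C_kr$ for every finite $k$. Let $(g,G)$ be one of the pairs $(g_j,G_j)$. Taylor's formula gives

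$$G(x+\ell Z/\sqrt d)-G(x)=N_g+\tfrac{\ell^2}2\overline{g''}+S_g(Z)+O(1/d),\tag{3.17}$$

where

$$N_g=\frac\ell{\sqrt d}\nabla G(x)\cdot Z=O(1),\qquad S_g(Z)=\frac{\ell^2}{2d}\sum_ig''(x_i)(Z_i^2-1)=O(d^{-1/2}).$$

Indeed, the cubic term is $d^{-3/2}$ times a sum of $d$ independent centred variables, and the remainder is $d^{-2}$ times a sum of $d$ variables that are $O(1)$. The case $g=g_2$ is an expansion of $D$.

We first remove the terms $S_g$. Choose orthonormal vectors $e_1,e_2$, measurably in $x$, whose span contains $\nabla G(x)$ and $\nabla U(x)$. With new independent standard normal variables $\xi_1,\xi_2$, put

$$Z^*=Z+\sum_{r=1}^2(\xi_r-e_r\cdot Z)e_r.$$

Given $x$, the vector $Z^*$ is standard normal and independent of $(N_g,N_{g_2})$. Since $g''$ is bounded,

$$S_g(Z^*)-S_g(Z)=\frac{\ell^2}{2d}\sum_{r=1}^2(\xi_r-e_r\cdot Z)\,\big(\nabla^2G(x)e_r\big)\cdot(Z+Z^*)=O(1/d).$$

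The same holds for $g_2$. As $\alpha$ and $\tilde H$ are bounded and Lipschitz, we may substitute (3.17), with $Z^*$ in the terms $S$, into

$$(P_\ell-I)G(x)=E\big[(G(x+\ell Z/\sqrt d)-G(x))\alpha(D)\mid x\big],\qquad h_\ell(x)=E[\tilde H(D)\mid x].$$

The resulting errors are $O(1/d)$.

For $Y\sim N(m,u)$, define

$$F(m,u)=E\,\tilde H(Y),\qquad F_-(m,u)=\Pr(Y<0),\qquad F_+(m,u)=E[e^{-Y};Y>0].$$

These are Gaussian averages of bounded functions, so all their derivatives are bounded on $\{u\ge\ell^2/2\}$. Also $E\,\alpha(Y)=F_-+F_+$ and $E\,\alpha'(Y)=-F_+$.

Take $m=\frac{\ell^2}2\overline{v''}$ and $u=\ell^2\overline{v'^2}$, and integrate out $(N_g,N_{g_2})$. Given $x$, their covariance is $\ell^2\overline{g'v'}$. By Gaussian integration by parts, the two expressions become the conditional expectations, given $x$, of

$$\big(\tfrac{\ell^2}2\overline{g''}+S_g(Z^*)\big)(F_-+F_+)-\ell^2\overline{g'v'}F_+\qquad\text{and}\qquad F,$$

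with all functions evaluated at $(m+S_{g_2}(Z^*),u)$. The terms $S$ are conditionally centred and $O(d^{-1/2})$. On $\Gamma$, Taylor's formula therefore removes them with error $O(1/d)$. The set $\Gamma^c$ can be ignored, here and below, because $\mathbf 1_{\Gamma^c}=O(1/d)$. We obtain

$$\begin{aligned}(P_\ell-I)G&=\ell^2F_+(m,u)\,\overline{\mathcal Ag}+\tfrac{\ell^2}2\,\overline{g''}\,(F_--F_+)(m,u)+O(1/d),\\ h_\ell&=F(m,u)+O(1/d).\end{aligned}\tag{3.18}$$

We now linearize at $(m,u)=(\ell^2/2,\ell^2)$. Each empirical average is within $O(d^{-1/2})$ of its mean, so the errors are again $O(1/d)$.

On the line $m=u/2$ we have $F_-=F_+=\Phi(-\sqrt u/2)$. At the base point, with $a=\ell/2$,

$$\partial_mF_-=-\varphi(a)/\ell,\qquad\partial_mF_+=\varphi(a)/\ell-\Phi(-a).$$

Since $m-u/2=\frac{\ell^2}2L_2$, the first line of (3.18) becomes

$$(P_\ell-I)G=s_1(\ell)\,\overline{\mathcal Ag}+\big(s_2(\ell)-s_1(\ell)\big)\mu(g'')L_2+O(1/d).$$

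With (3.3), this proves (3.15).

Next put $r=\overline{v''}-1$, so that $m=\frac{\ell^2}2(1+r)$ and $u=\ell^2(1+r-L_2)$. We have $F(t^2/2,t^2)=\eta(t)$ and $\ell^2\partial_uF(\ell^2/2,\ell^2)=\kappa(\ell)$. Therefore

$$h_\ell=\eta(\ell)-\rho(\ell)r-\kappa(\ell)L_2+O(1/d).$$

By (3.3), $r=-L_1-\theta L_2$, and (3.16) follows. □

**Proposition 3.1.** *For every $\varepsilon>0$, uniformly in $\ell\in\Delta$,*

$$\Big\|b_\ell-\sum_iB_\ell(x_i)\Big\|_2\le C_\varepsilon d^\varepsilon.$$

*Proof.* Fix $\ell$, and write $R=R_\ell$ and $c_j=c_j(\ell)$. By (3.13) and Lemma 3.3, there are functions $r_0,r_1,r_2$, each of $L^2$ norm at most $C/d$, such that

$$RL_j=-\frac{G_j}{s_j(\ell)}+Rr_j,\qquad Rh_\ell=-\sum_{j=1}^2\frac{c_jG_j}{s_j(\ell)}+Rr_0.$$

For $t\in[\ell,2\ell]$, define

$$\Psi(t)=R(P_t-I)Rh_\ell-\sum_{j=1}^2c_j\frac{s_j(t)}{s_j(\ell)^2}G_j.$$

The quantity to be bounded is $\|\Psi'(\ell)\|_2$.

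Applying (3.15) at the scale $t$, together with (3.13), gives

$$\Big\|R(P_t-I)G_j+\frac{s_j(t)}{s_j(\ell)}G_j\Big\|_2\le C.$$

Lemma 3.1 gives $\|R(P_t-I)Rr_0\|_2\le C$. Hence $\|\Psi(t)\|_2\le C$.

For the higher derivatives, note that $\|Rh_\ell\|_4\le Cd$ and $\|G_j\|_2\le C\sqrt d$. Lemma 3.2 and (3.13) then give $\|\Psi^{(k)}(t)\|_2\le C_kd^2$ for all $k\ge1$.

Let $k\ge2$ and $0<u\le\ell$. Taylor's formula at $k$ equally spaced points of $[\ell,\ell+u]$ gives the usual Landau-Kolmogorov bound

$$\|\Psi'(\ell)\|_2\le C_k\Big(u^{-1}\sup_t\|\Psi(t)\|_2+u^{k-1}\sup_t\|\Psi^{(k)}(t)\|_2\Big).$$

Taking $u=\ell d^{-2/k}$ yields $\|\Psi'(\ell)\|_2\le C_kd^{2/k}$. Choose $k\ge2/\varepsilon$. □

### 3.3 The adaptive process

**Lemma 3.4.** *Let $|x_0|\le d$, and let $T\ge d^4$ and $N\ge0$ be integers.*

(i) *For $j\ge T$, $E\|P_{\ell_N}^j(X_N,\cdot)-\pi\|_{TV}\le Ce^{-\sqrt T}$.*

(ii) *Let $N+T\le k\le N+2T$, and let $F$ be measurable with $|F|\le1$. Let $F^\circ(\ell)$ be the mean of $F(\ell,U(Y)-U(X),J,X')$ for the stationary step in (3.9). Then*

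$$\big|EF(\ell_N,D_{k+1},J_{k+1},X_{k+1})-EF^\circ(\ell_N)\big|\le C\big(T^3\gamma_N+e^{-\sqrt T}\big).$$

*Proof.* **(i)** Let $V=e^{U/2}$. Then

$$P_\ell V(x)/V(x)\le Ee^{-|D|/2}+\Pr(D>0).$$

The variable $D$ differs from $\ell d^{-1/2}\nabla U(x)\cdot Z$ by a variable of bounded $L^1$ norm. So the right side tends to $1/2$ as $|\nabla U(x)|/\sqrt d\to\infty$, uniformly in $d$ and $\ell$, and it never exceeds $2$. Where $|\nabla U(x)|^2\le Cd$, strong convexity gives $U(x)\le C'd$. Hence $P_\ell V\le\frac34V+e^{Cd}$. Since $U(x_0)\le Cd^2$, we get $\sup_nEV(X_n)\le e^{Cd^2}$.

By (3.14), $A_\ell\ge c$. For the fixed-scale chain started at $x$, the time of the first acceptance therefore has a geometric tail. The state at that time is independent of the time. Its density with respect to $\pi$ is at most $e^{U(x)}\sup q_\ell/c$, so this density has $L^2(\pi)$ norm at most $e^{Cd^2}V(x)$. Split according to whether the first acceptance occurs by time $j/2$, and use (3.12). This gives

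$$\|P_\ell^j(x,\cdot)-\pi\|_{TV}\le(1+V(x))\,e^{Cd^2-cj/d}.\tag{3.19}$$

Now (i) follows, because $d^2\le\sqrt T$ and $j/d\ge T^{3/4}$.

**(ii)** Given the history up to time $N$, couple the process with the chain whose scale stays at $\ell_N$. Up to time $k$, the scales differ by at most $CT\gamma_N$. While the states agree, (3.10) lets us couple each proposal, and then its decision, with failure probability at most $CdT\gamma_N$. The total failure probability is at most $CT^3\gamma_N$. Apply (i) to the frozen chain, with $j=k-N$. □

**Lemma 3.5.** *There are constants $C_0$ and $\delta\in(0,\lambda/4]$ such that $W(\ell)=(|\ell-\ell_*|-C_0/d)_+^2$ satisfies $EW(\ell_n)\le Cn^{-\delta}$ whenever $n\ge d^{48/\lambda}$ and $|x_0|\le d$.*

*Proof.* By (A2.2), $(\ell-\ell_*)\eta(\ell)\le-c(\ell-\ell_*)^2$ on $\Delta$. By (3.16), $|\pi(h_\ell)-\eta(\ell)|\le C/d$. So for large enough $C_0$,

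$$W'(\ell)\pi(h_\ell)\le-cW(\ell),\qquad\ell\in\Delta.$$

Projection does not increase $W$, and $W'$ is $2$-Lipschitz. Thus $y_k=EW(\ell_k)$ satisfies

$$y_{k+1}\le y_k+\gamma_kE\big[W'(\ell_k)H(D_{k+1},J_{k+1})\big]+C\gamma_k^2.$$

For $k\ge\sqrt n$, take $T=\lceil k^{\lambda/6}\rceil\ge d^4$ and $N=k-T$. Then $|\ell_k-\ell_N|\le CT\gamma_k$. Lemma 3.4(ii) and (3.9) show that the expectation in the last display is at most $-cy_k+Ck^{-\lambda/2}$. Hence

$$y_{k+1}\le(1-c\gamma_k)y_k+C\gamma_kn^{-\lambda/4},\qquad k\ge\sqrt n.$$

Iterating gives $y_n\le Cn^{-\lambda/4}+C\exp\big(-c\sum_{\sqrt n\le k<n}\gamma_k\big)$. The sum is at least $\frac{\gamma_0}2\log n-C$, which proves the lemma. □

*Proof of Theorem 3.1.* Take $K=1+12/\delta$, $T=\lceil n^{\delta/3}\rceil$ and $N=n-2T$. In the range (3.5) we have $T\ge d^4$ and $N\ge n/2\ge d^{48/\lambda}$.

Telescope $E[P_{\ell_k}^{n-k}f(X_k)]$ from $k=n-T$ to $k=n$. With $j=n-k-1$, Lemma 3.4(i) gives

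$$Ef(X_n)-\pi(f)=\sum_{k=n-T}^{n-1}E\big[(P_{\ell_{k+1}}^j-P_{\ell_k}^j)f(X_{k+1})\big]+\mathcal O(e^{-\sqrt T}).\tag{3.20}$$

Put $f_{j,\ell}=\partial_\ell(P_\ell^jf)$. For $j<T$, (3.10) gives $|f_{j,\ell}|\le CT^2$ and $|\partial_\ell f_{j,\ell}|\le CT^4$. So the $k^{\text{th}}$ summand is

$$E\big[(\ell_{k+1}-\ell_k)f_{j,\ell_N}(X_{k+1})\big]+\mathcal O(T^5\gamma_n^2).$$

Let $\Omega$ be the event that $|\ell_N-\ell_*|$ is at most half the distance from $\ell_*$ to the boundary of $\Delta$. By Lemma 3.5, $\Pr(\Omega^c)\le Cn^{-\delta}$. On $\Omega$ the projection does not act between times $N$ and $n$, because $T\gamma_N\to0$. Also $\gamma_k=\gamma_n(1+\mathcal O(T/n))$ and $1/n\le C\gamma_n$. By Lemma 3.4(ii) and (3.9), the summand is therefore

$$\gamma_nE\langle h_{\ell_N},f_{j,\ell_N}\rangle+\mathcal O\big(T^5\gamma_n^2+T^2\gamma_nn^{-\delta}+T^2\gamma_ne^{-\sqrt T}\big).$$

The $T$ error terms add up to $\mathcal O(\gamma_n)$, by the choice of $T$ and because $\delta\le\lambda/4$.

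All the kernels preserve $\pi$ and the constants, so $\Pi(\partial_\ell P_\ell)=(\partial_\ell P_\ell)\Pi=0$. Hence

$$f_{j,\ell}=\sum_{i=0}^{j-1}(P_\ell^i-\Pi)(\partial_\ell P_\ell)(P_\ell^{j-1-i}-\Pi)f.$$

By self-adjointness, $\sum_{j\ge0}\langle h_\ell,f_{j,\ell}\rangle=\langle b_\ell,f\rangle$. By (3.12), the terms with $j\ge T$ contribute at most $Cd\sum_{j\ge T}je^{-cj/d}\le Ce^{-\sqrt T}$. Thus (3.20) becomes

$$Ef(X_n)-\pi(f)=\gamma_nE\langle b_{\ell_N},f\rangle+\mathcal O(\gamma_n).$$

The coefficients in (3.4) are smooth in $\ell$, so Proposition 3.1 gives

$$E\Big\|b_{\ell_N}-\sum_iB(x_i)\Big\|_2\le C_\varepsilon d^\varepsilon+C\sqrt d\,E|\ell_N-\ell_*|.$$

Finally, Lemma 3.5 gives $E|\ell_N-\ell_*|\le C_0/d+Cn^{-\delta/2}\le C/d$. This proves (3.6). □

*Proof of Theorem 3.2.* **(i)** Apply Theorem 3.1 with $\varepsilon<1/2$. Under $\pi$, the variables $B(x_i)$ are independent, identically distributed, centred and square integrable. The central limit theorem and uniform integrability give

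$$\frac1{2\sqrt d}\Big\|\sum_iB(x_i)\Big\|_1\longrightarrow\varphi(0)\|B\|_\mu.$$

**(ii)** Inequality (3.8) follows from (3.4) and the definition of $\omega$. We have $\rho(\ell_*)>0$ by (A2.2), and $s_1'$ vanishes only at $\hat\ell_1$.

Suppose that $\omega=0$, so that $g_1=rg_2$ for some $r$. By (3.3), $r=0$, and then $v''-1=\theta(v'^2-v'')$. Since $v''$ is bounded and $v'$ is not, this forces $\theta=0$ and $v''\equiv1$. So $\mu$ is normal.

**(iii)** If $\mu$ is normal, then $g_1=0$. So in either exceptional case $B=-\chi g_2$.

Consider the density proportional to $\pi^{1+r}$. Its derivative in $r$ at $0$ is $-G_2\pi$. For $|r|\le1/2$, its second derivative has $L^1(dx)$ norm at most twice the variance of $U$ under this product density, hence at most $Cd$. Thus $\pi_n$ is within $Cd\gamma_n^2$ of $(1-\chi\gamma_nG_2)\pi$ in $L^1(dx)$. Since $d\gamma_n\le C$ in the range (3.5), the claim follows from (3.6). □

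## 4 Application to Acceptance Rate Tuning

Fix $\bar\tau\in(0,1)$ and define $\ell_*$ by $2\Phi(-\ell_*/2)=\bar\tau$. Both the acceptance probability and the acceptance indicator estimate the acceptance rate. We allow any affine combination of the two.

**Algorithm 4.1.** For a fixed $t\in\mathbb R$, run Algorithm 3.1 with the rule

$$H_t(z,j)=(1-t)\alpha(z)+tj-\bar\tau.$$

The choice $t=0$ is the algorithm of Atchadé and Rosenthal (2005). All these rules have the same mean field, but their biases differ. Put $a=\ell_*/2$ and $S(z)=z\Phi(-z)/\varphi(z)$, and define

$$\beta_0=4S(a)-2S(3a)-1,\qquad\beta_1=2S(a)-1,\qquad\beta_t=(1-t)\beta_0+t\beta_1.$$

**Theorem 4.1.** *Assume (A1) and (A2.3), and suppose that $\ell_*$ is interior to $\Delta$. Then Algorithm 4.1 satisfies (A2), $\beta_0<\beta_1$, and*

$$B=a\varphi(a)\left[\frac{s_1'(\ell_*)}{s_1(\ell_*)^2}\,g_1+(\theta-\beta_t)\frac{s_2'(\ell_*)}{s_2(\ell_*)^2}\,g_2\right].\tag{4.1}$$

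*Moreover:*

(i) *If $\ell_*\ne\hat\ell_2$, then some $t$ gives equality in (3.8).*

(ii) *Let $\bar\tau=\hat\tau$ and $t_*=(\theta-\beta_0)/(\beta_1-\beta_0)$. For $t=t_*$ and every $\varepsilon>0$,*

$$\|\mathcal L(X_n)-\pi\|_{TV}\le C_\varepsilon d^\varepsilon\gamma_n$$

*in the range (3.5). For every other $t$, (3.7) holds with $\|B\|_\mu>0$.*

(iii) *If $\bar\tau=\hat\tau$, then $\beta_0<0$. In particular, for $t=0$ and normal $\mu$, (3.7) holds with $\|B\|_\mu>0$.*

*Proof.* For $t=1$ we have $\tilde H+\bar\tau=\alpha$. For $t=0$,

$$\tilde H(z)+\bar\tau=e^z\mathbf 1_{z\le0}+(2e^{-z}-e^{-2z})\mathbf 1_{z>0}.$$

Let $Y\sim N(\ell^2/2,\ell^2)$, and for the moment let $a=\ell/2$ be arbitrary. The density of $Y$ at zero is $\varphi(a)/(2a)$. Completing squares gives

$$E[e^{-Y};Y>0]=\Phi(-a),\qquad E[e^Y;Y<0]=E[e^{-2Y};Y>0]=\frac{\varphi(a)S(3a)}{3a}.$$

For both rules, and hence for all $t$, it follows that $\eta(\ell)=2\Phi(-a)-\bar\tau$ and $\rho(\ell)=a\varphi(a)$. So (A2) holds.

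Next, $\kappa=2a^2E\,\tilde H''(Y)$, where the derivative is taken in the sense of distributions. For both rules $\tilde H'$ jumps by $-1$ at zero. The identities above give $\kappa(\ell_*)=a\varphi(a)\beta_t$ for $t=0$ and $t=1$, and hence for all $t$. This proves (4.1).

The representation $S(z)=\int_0^\infty e^{-u-u^2/(2z^2)}du$ shows that $S$ is strictly increasing on $(0,\infty)$. So $\beta_1-\beta_0=2(S(3a)-S(a))>0$.

**(i)** If $\ell_*\neq\hat\ell_2$, the coefficient of $g_2$ in (4.1) takes every real value as $t$ varies. Choose it to minimize $\|B\|_\mu$.

**(ii)** Here $s_1'(\ell_*)=0$ and $s_2'(\ell_*)\ne0$. So $B=0$ if and only if $\beta_t=\theta$. Apply Theorems 3.1 and 3.2.

**(iii)** The equation $s_1'(\ell_*)=0$ says that $S(a)=a^2/2$. The standard Mills ratio bound $S(z)>z^2/(1+z^2)$ then gives

$$\beta_0<2a^2-1-\frac{18a^2}{1+9a^2}=\frac{18a^4-25a^2-1}{1+9a^2}.$$

The numerator is negative for $0<a^2<1.427$. Since $\hat\ell_1<2.385$, we have $a^2<1.423$, so $\beta_0<0$. For normal $\mu$ we have $\theta=0$, and therefore $t_*\neq0$. □

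**Remark 4.1.**

1. Multiplying $H_t$ by a positive constant produces any desired value of $\rho(\ell_*)$. So for $\ell_*\ne\hat\ell_2$, the right side of (3.8) is the exact minimum of $\|B\|_\mu$ over all rules satisfying (A2) with given $\ell_*$ and $\rho(\ell_*)$. For $\ell_*=\hat\ell_2$, which is the acceptance rate $0.355$, all such rules have the same $B$.

2. At $\bar\tau=\hat\tau$ we have $\beta_0\approx-0.035$ and $\beta_1\approx0.418$. By Theorem 3.2(iii), the algorithm of Atchadé and Rosenthal then samples, up to an error $\mathcal O(d^\varepsilon\gamma_n)$, from the density proportional to $\pi^{1+\chi\gamma_n}$, where $\chi\approx0.28(\theta+0.035)$.

3. The weight $t_*\approx(\theta+0.035)/0.453$ depends on the target through $\theta$. We have not analysed a version of the algorithm that estimates $t_*$ during the run.

## 5 The Normal Example

Atchadé and Rosenthal (2005) illustrate their algorithm on $\pi=N(0,I_d)$. For this target, $\theta=0$, $g_1=0$ and $g_2(x)=(x^2-1)/2$. By (3.7) and (4.1), Algorithm 4.1 satisfies

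$$\frac{\|\mathcal L(X_n)-\pi\|_{TV}}{\sqrt d\,\gamma_n}\longrightarrow\frac{\varphi(0)}{\sqrt2}\,a\varphi(a)\,|\beta_t|\,\frac{|s_2'(\ell_*)|}{s_2(\ell_*)^2}\tag{5.1}$$

as $d\to\infty$ in the range (3.5). Table 1 evaluates this formula at the two acceptance rates used in their paper.

| | $\bar\tau=0.234$ | $\bar\tau=0.44$ |
|---|---|---|
| Acceptance probability ($t=0$) | 0.0028 | 0.026 |
| Acceptance indicator ($t=1$) | 0.033 | 0.0086 |

Table 1: The limit in (5.1), to two significant figures.

At the rate $0.234$, their use of the acceptance probability gives a constant about twelve times smaller than the acceptance indicator does. The reason is that the optimal weight for this target, $t_*\approx0.08$, is close to zero. It is not exactly zero, so the error of their algorithm still has order $\sqrt d\,\gamma_n$.
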